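# How Large Must a LoRA Bank Be? Storage–Computation Laws for Adapter Meta-Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-generation replaces fine-tuning by something stored in advance, such as a bank of Low-Rank Adapters (LoRAs) or a neural generator. We study how much must be stored when the user may still take $T$ gradient steps. The stored object can be any string, computed with unlimited resources. Online, the model is accessed only through a first-order oracle. Our bounds are worst-case over models whose loss is affine in an $m$-dimensional mean embedding of the dataset. They assume adapters with $d\gtrsim m\varepsilon^{-2}\log(1/\varepsilon)$ parameters and $T$ below a small multiple of the cold-start cost $\varepsilon^{-2}$.

The answer is governed by a packing-type number $M(\delta)$ of the task family. For convex Lipschitz losses and every task family, accuracy $\varepsilon$ costs on the order of $d\,M(\Theta(\varepsilon))\log\frac1{\varepsilon^2(T+1)}$ bits. Gradient steps therefore lower the precision of the stored adapters, but not their number. For smooth non-convex losses, $\varepsilon$-stationarity costs $d\,M(\Theta(\varepsilon^2(T+1)))$ bits up to a logarithmic factor, provided that $T\ge1/\varepsilon$ or the tasks fill a ball. There, steps do replace adapters. A quantized bank with an attention-like lookup attains both upper bounds.

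## 1 Introduction

LoRAs (Hu et al., 2022) are small enough to be collected by the hundred (Brüel-Gabrielsson et al., 2024), and such collections offer a way around fine-tuning. Arabpour, Sáez de Ocáriz Borde and Kratsios (2025) mix the entries of a bank on a CPU, with weights computed from distances between datasets. They prove that some neural network nearly attains the best mixture of a *given* bank. They leave open how large the bank must be, and they suggest using generated adapters to pre-heat ordinary training. They also report that their neural pipeline does about as well as their closed-form ones.

Bank size, pre-heating and the value of a learned generator are parts of one problem. A generator may mix its adapters, compress them jointly, or distill them into a hypernetwork. A lower bound must therefore count information rather than adapters:

> *How many bits about a model must be stored so that a new task can be solved with only $T$ further gradient steps?*

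**Main Contribution.** We answer this question in the black-box model of optimization, for losses that are affine in an $m$-dimensional dataset embedding and for adapter dimension $d\gtrsim m\varepsilon^{-2}\log(1/\varepsilon)$. Put $\tau=\varepsilon\sqrt{T+1}$. Nothing needs to be stored when $\tau\ge1$. When $\tau$ is below a small constant, the optimal worst-case storage $S^\star$ obeys two laws.

- For convex Lipschitz losses and every task family (Theorem 1),
$$c\,d\,M(100\varepsilon)\log\tfrac1\tau\;\le\;S^\star\;\le\;C\,d\,M(\varepsilon/10)\log\tfrac1\tau .$$
- For stationary points of smooth non-convex losses, if $T\ge1/\varepsilon$ or the tasks fill a ball (Theorem 2),
$$c\,d\,M(C\tau^2)\;\le\;S^\star\;\le\;C\,d\,M(c\tau^2)\log\tfrac1\tau .$$

Here $M(\delta)$ is the largest number of tasks that can each have a specialist beating all the other specialists by $\delta$. The lower bounds cover every offline procedure, every representation and every randomized online algorithm.

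Section 2 reviews earlier work. Sections 3 and 4 define the models and the pipelines. Section 5 states the guarantees, and Section 6 applies them to the three questions above. The proofs are in Appendix B.

## 2 Related Work

Adapters have been reused by mixing (Huang et al., 2024), by routing (Ostapenko et al., 2024) and through hypernetworks (Charakorn et al., 2025). Tabrizian et al. (2026) find experimentally that warm starts from a library of orthogonal adapters give an early advantage which later disappears.

The closest theory is that of Pan et al. (2026). They bound the number of solved instances needed to warm-start projected gradient descent on smooth convex parametric problems. Their memory consists of sampled solutions, and their online method is fixed. We leave both arbitrary, and we treat different loss classes. Giesen et al. (2012) count the solutions needed along a one-parameter family. The exponent $m/2$ in Proposition 1 is the classical one from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), and we do not claim it as new.

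Without storage, the complexity $\varepsilon^{-2}$ is due to Nemirovski and Yudin (1983) in the convex case and to Carmon et al. (2020) in the non-convex case. Braun et al. (2017) prove oracle lower bounds by limiting the information in each answer. Marsden et al. (2022) restrict an optimizer's *working* memory. In our setting working memory is free, and the restricted resource is information supplied beforehand.

Our proofs borrow several ideas. Maxima over exponentially large codes appear in Feldman (2016). Lemma 2 is a random-coding argument of the kind used in channel simulation (Harsha et al., 2010). Our non-convex function adapts the chain idea of Carmon et al. (2020), with a smooth progress indicator like that of Arjevani et al. (2023). Compression arguments against advice come from cryptography (Yao, 1990; Gennaro and Trevisan, 2000).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B^k$ for the closed unit ball of $\mathbb R^k$, and $\Delta_K$ for the probability simplex. The letters $c,C$ denote positive absolute constants that may change between occurrences. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

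**Datasets and Their Embeddings.** As in Arabpour et al. (2025), a dataset $D$ is a probability measure on a domain $\mathcal X$. Fix a non-empty family $\mathcal D$ of datasets and a measurable feature map $\psi:\mathcal X\to B^m$. Put
$$z(D)=\int\psi\,dD,\qquad Z=\{z(D):D\in\mathcal D\}\subseteq B^m .$$
Thus $|z(D)-z(D')|$ is a maximum mean discrepancy. We assume nothing about the shape of $Z$. Let $P(s)$ be the largest number of points of $Z$ with pairwise distances at least $s$.

**Specialists.** A *$\delta$-specialist system* consists of points $z_1,\dots,z_K\in Z$ and affine functions $A_k(z)=c_k+\langle z,u_k\rangle$, with $u_k\in B^m$, such that
$$A_k(z_i)\ge A_i(z_i)+\delta\qquad\text{for all }k\ne i. \tag{1}$$
One should read $A_k(z)$ as the loss of adapter $k$ on task $z$. The *specialist number* $M(\delta)\ge1$ is the largest size of such a system. It depends only on $Z$.

## 4 LoRA Generation Pipelines

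### 4.1 Setup

An adapter is a vector $\theta\in\mathbb R^d$. A *model* assigns to it the loss
$$L(D,\theta)=r(\theta)+\langle z(D),u(\theta)\rangle,\qquad u(\theta)\in B^m. \tag{2}$$
This is the mean under $D$ of the per-example loss $r(\theta)+\langle\psi(x),u(\theta)\rangle$. We also write $L(z,\theta)$. We consider two classes.

- **Convex models.** The adapter ranges over $B^d$, and each $L(D,\cdot)$ is convex. The model comes with an oracle that returns the value and a subgradient of norm at most $1$. An adapter *solves* $D$ if $L(D,\theta)\le\min L(D,\cdot)+\varepsilon$.
- **Smooth models.** Each $L(D,\cdot)$ is $1$-smooth on $\mathbb R^d$, possibly non-convex, and has a global minimizer in $B^d$. The oracle returns the value and the gradient. An adapter *solves* $D$ if $|\nabla_\theta L(D,\theta)|\le\varepsilon$.

Convex Lipschitz losses arise, for example, when a network is linearized in its adapter. One oracle call represents one forward and backward pass.

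### 4.2 Arbitrary Generators

An *$(S,T)$-generator* is a pair of measurable procedures that share a random seed.

1. The offline procedure sees the entire model and outputs a string in $\{0,1\}^S$.
2. The online procedure receives the string and a dataset $D\in\mathcal D$. It makes at most $T$ adaptive oracle calls and outputs an adapter.

All other computation is free. So is all information that does not depend on the model, including the family $\mathcal D$. The pipelines of Arabpour et al. (2025) have $T=0$, and their string holds the bank and any network weights.

A generator has *success probability $p$* if, for every model in the class and every $D\in\mathcal D$, its output solves $D$ with probability at least $p$. Let $S^\star_{\rm cvx}(\varepsilon,T)$ and $S^\star_{\rm sm}(\varepsilon,T)$ be the least $S$ that allows $p=1/2$ in the two classes.

### 4.3 Quantized Banks

Our upper bounds use a simple generator. It stores rounded copies of fine-tuned adapters $\theta_k$, together with rounded copies $\hat u_k$ of $u(\theta_k)$ and $\hat c_k$ of $r(\theta_k)-r(0)$. Given $D$, it selects
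$$k(D)\in\operatorname*{argmin}_k\ \hat c_k+\langle z(D),\hat u_k\rangle \tag{3}$$
and takes $T$ (sub)gradient steps from that adapter. Rule (3) is attention at zero temperature, with model-dependent keys and biases.

## 5 Theoretical Guarantees

Throughout, $0<\varepsilon\le1/2$, $T\ge0$ is an integer, and
$$\tau=\varepsilon\sqrt{T+1},\qquad\lambda=\log_2(1/\tau).$$

**Assumption 1 (Large Adapters).** We have $d\ge C_0\,m\,\varepsilon^{-2}\log(1/\varepsilon)$, where $C_0$ is a sufficiently large absolute constant.

Some condition of this kind is necessary. Cutting-plane methods solve any convex model in $O(d\log(1/\varepsilon))$ calls with no storage.

**Proposition 1 (Counting Specialists).** *For every family and every $\delta>0$,*
$$P(\sqrt{2\delta})\le M(\delta)\le\min\big\{P(\delta),\ (1+\sqrt{2/\delta})^m\big\}.$$
*If $Z=B^m$, then $M(\delta)\ge P(\sqrt{2\delta})\ge(2\delta)^{-m/2}$.*

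*Proof.* See Appendix B.1.

### 5.1 Convex Models

**Theorem 1 (Steps Replace Precision).** *Under Assumption 1, the following hold for every task family.*

*(i) If $\tau\ge1$, then $S^\star_{\rm cvx}=0$. If $\tau<1$, a quantized bank gives*
$$S^\star_{\rm cvx}(\varepsilon,T)\le4\,d\,M(\varepsilon/10)\,(\lambda+C).$$

*(ii) Every $(S,T)$-generator with success probability $p$ on convex models satisfies*
$$S\ge d\,M(100\varepsilon)\,(p\lambda-C).$$

*Proof.* See Appendices B.2 and B.3.

The lower bound hides one vector per specialist. Solving the tasks locates these vectors to accuracy $O(\tau)$, which takes about $d\lambda$ bits each. We arrange that an exact oracle answer carries only $O(d/(T+1))$ bits. The $T$ calls then supply $O(d)$ bits per task, and the rest must have been stored.

### 5.2 Smooth Non-Convex Models

**Theorem 2 (Steps Replace Adapters).** *Under Assumption 1, the following hold for every task family.*

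*(i) If $\tau\ge1$, then $S^\star_{\rm sm}=0$. If $\tau<1$, a quantized bank gives*
$$S^\star_{\rm sm}(\varepsilon,T)\le4\,d\,M(\tau^2/22)\,(\lambda+C).$$

*(ii) Let $0<\delta\le1$. Take $K=P(\sqrt{2\delta})$ or, if $\delta\ge C\varepsilon$, take $K=M(\delta)$. Then*
$$S^\star_{\rm sm}(\varepsilon,T)\ge c\,d\,K\,\big(\log_2(\delta/\tau^2)-C\big).$$
*In particular, $S^\star_{\rm sm}\ge c\,d\,M(C\tau^2)$ whenever $T\ge1/\varepsilon$ and $\tau\le c$.*

*Proof.* See Appendices B.2 and B.4.

In the chain of Carmon et al. (2020), every coordinate that has been reached activates its successor. Stored hints could therefore open several fronts at once. We build a chain with a single front, and nest it across scales to obtain the logarithm.

Both lower bounds use only the average success probability over a finite set of tasks. They therefore also apply to guarantees that hold with high probability under an arbitrary task distribution.

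## 6 Consequences

Table 1 combines the theorems with Proposition 1.

**Table 1.** Optimal worst-case storage in bits, under Assumption 1 and for $\tau\le c$.

| Task family | Convex, excess loss $\varepsilon$ | Smooth, gradient norm $\varepsilon$ |
|---|---|---|
| Fixed finite $Z$ with $K$ points, $\tau\to0$ | $\Theta(dK\lambda)$ | $\Theta(dK\lambda)$ |
| $Z=B^m$ | $d\,(\Theta(1)/\varepsilon)^{m/2}\lambda$ | between $d(c/\tau)^m$ and $d(C/\tau)^m\lambda$ |

**Bank Size.** For convex models, $4M(\varepsilon/10)$ adapters suffice without any gradient step. Every generator must store an amount comparable to $M(100\varepsilon)$ adapters at $\lambda$ bits per parameter.

For a fixed finite $Z$ with $K$ points and small $\varepsilon$, we also obtain the leading constant. Generators that always succeed need $dK(\lambda+O(1))$ bits. The lower bound is Theorem 1(ii) with $p=1$. For the upper bound, store each task's minimizer to accuracy $\tau$ and apply (F3) of Appendix A. Up to a bounded total error, each quadrupling of $T+1$ saves one bit per parameter.

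**Pre-Heating.** For convex models, a generator with fewer than $dM(100\varepsilon)$ bits needs $T+1\ge c\varepsilon^{-2}$, which is the cold-start cost up to a constant. For stationary points of smooth models the benefit is gradual. On a ball, $Kd$ bits with $2\le K\le(c/\varepsilon)^m$ reduce the optimal number of steps by a factor $K^{2/m}$, up to constants and a factor $(\log(1/\varepsilon))^{2/m}$.

**Neural Generators.** In the regimes where our bounds match, no hypernetwork or mixing rule improves on the quantized bank in the worst case, beyond the constants and the logarithm displayed. A larger advantage must use structure that the two model classes do not guarantee.

## 7 Conclusion

We characterized the exchange between stored information and gradient steps for large adapters and losses of the form (2). The convex law holds for every task family, up to absolute constants inside and outside $M$. The non-convex law holds up to a further logarithm, for balls or for $T\ge1/\varepsilon$.

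The hard models are synthetic and are accessed as black boxes, so the results do not predict the behavior of a particular transformer. We have not closed the logarithmic gap in Theorem 2, nor matched its bounds for general families when $T<1/\varepsilon$. The law for losses that are both smooth and convex also remains open.

## A Additional Background

We use the following standard facts.

**(F1) Volume bounds.** A $\rho$-separated subset of a ball of radius $R$ in $\mathbb R^k$ has at most $(1+2R/\rho)^k$ points. Hence the ball has a $\rho$-net of at most that size. The ball $B^k$ contains an $s$-separated set of at least $s^{-k}$ points.

**(F2) Maurey's lemma.** A convex combination of points of a Euclidean unit ball lies within $1/\sqrt s$ of an average of $s$ of those points, with repetitions allowed.

**(F3) Subgradient method.** Consider a convex function on $B^d$ with oracle subgradients of norm at most $1$. Start within distance $\rho$ of $\theta\in B^d$, and take $T$ projected steps with step size $\rho/\sqrt{T+1}$. The value at the average of the $T+1$ iterates exceeds the value at $\theta$ by at most $\rho/\sqrt{T+1}$.

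**(F4) Smooth functions.** A $\beta$-smooth function $h$ satisfies $|\nabla h|^2\le2\beta(h-\inf h)$. If $\beta=1$, gradient descent with step size $1$ satisfies $\sum_{t=0}^T|\nabla h(x_t)|^2\le2(h(x_0)-\inf h)$.

**(F5) Gilbert's bound.** There are at least $2^{b/8}$ unit vectors in $\mathbb R^b$ with pairwise distances at least $1$.

## B Proofs

### B.1 Proof of Proposition 1

Suppose that $z_1,\dots,z_K$ are $\sqrt{2\delta}$-separated. Set
$$u_k=-z_k,\qquad c_k=\tfrac12|z_k|^2. \tag{4}$$
Then $A_k(z_i)-A_i(z_i)=\frac12|z_i-z_k|^2\ge\delta$, which gives the lower bound.

Conversely, adding (1) for $(i,k)$ and $(k,i)$ gives $\langle z_i-z_k,u_k-u_i\rangle\ge2\delta$. Hence $|z_i-z_k|\ge\delta$. Since $|x+y|^2\ge4\langle x,y\rangle$, the points $z_i-u_i\in2B^m$ are also $2\sqrt{2\delta}$-separated. The remaining claims follow from (F1). ∎

### B.2 Simultaneous Proof of Theorem 1(i) and Theorem 2(i)

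**Lemma 1 (Quantized Bank).** *Let $\delta,\rho\in(0,1]$, and take a model in either class. There is a random bank of $4M(\delta)$ entries, each using at most $d\log_2(3/\rho)+Cm\log(2/\delta)$ bits, with the following property. For each $z\in Z$, with probability at least $1/2$, rule (3) returns a point of $B^d$ within $\rho$ of some $\theta\in B^d$ satisfying $L(z,\theta)\le\min L(z,\cdot)+5\delta$.*

*Proof.* Let $M=M(\delta)$ and let $Z_0\subseteq Z$ be a finite $\delta$-net. For $z\in Z_0$, fix a minimizer $\theta(z)\in B^d$. Say that $z'$ *serves* $z$ if $L(z,\theta(z'))<L(z,\theta(z))+\delta$.

Draw $2M$ independent points from any distribution on $Z_0$. The draws that no other draw serves form a $\delta$-specialist system. So at least $M$ draws are served. There are fewer than $4M^2$ ordered pairs of draws, and therefore some $z'$ serves a set of probability at least $1/(4M)$.

By the finite minimax theorem, there is a distribution $\nu$ on $Z_0$ such that each $z\in Z_0$ is served by $z'\sim\nu$ with probability at least $1/(4M)$. Take the minimizers of $4M$ independent draws from $\nu$ as the bank. A given point of $Z_0$ is unserved with probability at most $1/e$. The loss is $1$-Lipschitz in $z$. Thus, for each $z\in Z$, with probability at least $1/2$ some entry has excess loss at most $3\delta$.

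Each entry $\theta_k$ minimizes some $L(z',\cdot)$. In both classes $|L(z',\theta_k)-L(z',0)|\le1$, so $|r(\theta_k)-r(0)|\le3$. Store this difference and $u(\theta_k)$ to accuracy $\delta/2$ each, and store $\theta_k$ to accuracy $\rho$. Fact (F1) gives the bit count. Rounding makes rule (3) lose at most a further $2\delta$. ∎

Suppose that $\tau<1$. In both applications below, Assumption 1 gives $Cm\log(2/\delta)\le d$.

For convex models take $\delta=\varepsilon/10$ and $\rho=\tau/2$. By (F3), the final excess loss is at most $5\delta+\rho/\sqrt{T+1}=\varepsilon$.

For smooth models take $\delta=\tau^2/22$ and $\rho=\sqrt\delta$. By smoothness and (F4), the rounded adapter has excess loss at most
$$5\delta+\rho\sqrt{10\delta}+\rho^2/2\le11\delta=\tau^2/2 .$$
By (F4), one of the iterates $x_0,\dots,x_T$ has gradient norm at most $\varepsilon$. Output the first of $x_0,\dots,x_{T-1}$ that does, and otherwise output $x_T$.

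If $\tau\ge1$, start at the origin. It is within distance $1$ of a minimizer, and in the smooth case its excess loss is at most $1/2$. The same arguments then apply with no storage. ∎

### B.3 Proof of Theorem 1(ii)

We may assume $\lambda>8$, since otherwise the claim is trivial. Put
$$\alpha=8\varepsilon,\qquad\gamma=(T+1)^{-1/2},\qquad\rho=\alpha/\gamma=8\tau,\qquad b=d-m .$$
Then $\alpha\le\rho<1/32$ and $\alpha<\gamma\le1$. Fix a specialist system of size $K=M(100\varepsilon)$. Its margin is at least $12\alpha$. By Proposition 1 and Assumption 1,
$$b\ge C'\alpha^{-2}\log(2K/\alpha), \tag{5}$$
where $C'$ can be made as large as needed by the choice of $C_0$.

**Step 1 – A Small Public Set of Slopes**

**Lemma 2.** *There is a set $\mathcal G\subseteq3B^b$ with $\log_2|\mathcal G|\le C\gamma^2b$ and the following property. For all $h\in\gamma B^b$ and $x_1,\dots,x_K\in3B^b$, some $g\in\mathcal G$ satisfies $\langle g,x_k\rangle\ge\langle h,x_k\rangle-\alpha$ for every $k$.*

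*Proof.* Fix $h,x_1,\dots,x_K$ and let
$$E=\{g:\ |g|\le3,\ \langle g-h,x_k\rangle\ge-\alpha/2\text{ for all }k\}.$$
For $\xi\sim N(0,I/b)$, a change of variables gives
$$\Pr(\xi\in E)=\mathbb E\big[\mathbf 1_{\{h+\xi\in E\}}\,e^{-b\langle h,\xi\rangle-b|h|^2/2}\big].$$
Consider the event that $\langle h,\xi\rangle\le0$, $|\xi|\le2$, and $\langle\xi,x_k\rangle\ge-\alpha/2$ for all $k$. By (5), its probability is at least $\frac12-\frac14-Ke^{-b\alpha^2/72}\ge\frac18$. On this event $h+\xi\in E$. Hence $\Pr(\xi\in E)\ge\frac18e^{-\gamma^2b/2}$.

Now restrict $h$ and the $x_k$ to $\alpha/20$-nets of their balls. This leaves at most $(121/\alpha)^{b(K+1)}$ tuples. Draw
$$\big\lceil16\,e^{\gamma^2b/2}\,b(K+1)\ln(121/\alpha)\big\rceil$$
independent copies of $\xi$. By a union bound, with positive probability they meet the set $E$ of every tuple. Fix such an outcome, and let $\mathcal G$ consist of the draws of norm at most $3$.

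Passing from the nets to arbitrary points changes $\langle g-h,x_k\rangle$ by at most $7\alpha/20<\alpha/2$. Finally, (5) gives $\log(2Kb/\alpha)\le C\alpha^2b\le C\gamma^2b$, which proves the size bound. ∎

**Step 2 – A Model with Short Oracle Answers**

Let $v_1,\dots,v_K$ be independent and uniform in $B^b$. For $i\le K$ and $g\in\mathcal G$, let $o_{i,g}$ be
$$\min_k\big\{A_k(z_i)-\langle g,v_k\rangle\big\}$$
rounded down to a multiple of $\alpha$. For $(y,w)\in\mathbb R^m\times\mathbb R^b$, define
$$f(z;y,w)=\langle z,y\rangle+\max_{i\le K,\ g\in\mathcal G}\big\{-\langle z_i,y\rangle+\langle g,w\rangle+o_{i,g}\big\}.$$
Set $L(z,\theta)=f(z;2\theta)/8$ on $B^d$. This has the form (2) and is convex in $\theta$. Its slopes have norm at most $\sqrt{2^2+3^2}/4<1$. Solving a task means minimizing $f$ over $2B^d$ to accuracy $\alpha$.

The oracle uses the first maximizing pair $(i,g)$ in a fixed order. Given the query, its answer is determined by the triple $(i,g,o_{i,g})$. Before rounding, the offset lies within $3$ of $A_i(z_i)$. So the triple belongs to a set that does not depend on $v$ and has size at most
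$$K\,|\mathcal G|\,(6/\alpha+2)\le2^{C\gamma^2b}.$$

Fix the seed, and fix one dataset for each $z_i$. Given the stored string, the online procedure on task $i$ is a decision tree of depth at most $T$. Since $T\gamma^2\le1$, it has at most $2^{Cb}$ leaves. Write its output as $\theta=(y_i,w_i)/2$. The tuple $(w_1,\dots,w_K)$ therefore belongs to a set $\mathcal W$ that does not depend on $v$, with
$$|\mathcal W|\le2^{S+CKb}. \tag{6}$$

**Step 3 – What a Solution Reveals**

The definition of the offsets gives $f(z_i;u_i,v_i)\le A_i(z_i)$, and $(u_i,v_i)\in2B^d$. For any $(y,w)\in2B^d$, keep only the pieces with index $i$. Lemma 2 and the minimax theorem yield
$$
\begin{aligned}
f(z_i;y,w)&\ge\max_{g\in\mathcal G}\min_k\{A_k(z_i)+\langle g,w-v_k\rangle\}-\alpha\\
&\ge\max_{|h|\le\gamma}\min_k\{A_k(z_i)+\langle h,w-v_k\rangle\}-2\alpha\\
&=\min_{\pi\in\Delta_K}\Big\{\sum_k\pi_kA_k(z_i)+\gamma\Big|w-\sum_k\pi_kv_k\Big|\Big\}-2\alpha .
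\end{aligned}
$$
If task $i$ is solved, some $\pi$ therefore satisfies
$$12\alpha(1-\pi_i)+\gamma\Big|w_i-\sum_k\pi_kv_k\Big|\le3\alpha .$$
In particular $\pi_i\ge3/4$. So $w_i$ is within $3\rho$ of $\frac34v_i+\frac14q$ for some $q\in\operatorname{conv}\{v_k\}$. Put $s=\lceil\rho^{-2}\rceil$. By (F2), there are indices $k(i,1),\dots,k(i,s)$ such that
$$\Big|w_i-\frac34v_i-\frac1{4s}\sum_{l=1}^sv_{k(i,l)}\Big|\le4\rho. \tag{7}$$

**Step 4 – Counting**

Fix a tuple in $\mathcal W$, a set $I\subseteq\{1,\dots,K\}$, and the indices $k(i,l)$ for $i\in I$. Condition on the $v_k$ with $k\notin I$.

Suppose that two choices $v,v'$ of the remaining vectors both satisfy (7) for all $i\in I$. Then $\Gamma=\max_i|v_i-v_i'|$ satisfies $\frac34\Gamma\le8\rho+\frac14\Gamma$, so $\Gamma\le16\rho$. All such choices thus lie in one product of balls of radius $16\rho$, which has probability at most $(16\rho)^{b|I|}$.

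By (5), the number of index choices is $K^{s|I|}\le2^{b|I|}$. For a fixed tuple and a fixed $I$, the probability that (7) can be satisfied for all $i\in I$ is consequently at most
$$(32\rho)^{b|I|}=2^{-(\lambda-8)b|I|}.$$

Let $N$ be the number of solved tasks. Summing over $\mathcal W$ and $I$, and using (6), we obtain
$$\mathbb E\,2^{(\lambda-8)bN}\le2^K|\mathcal W|\le2^{S+CKb}.$$
This holds for every seed, and hence on average over the seed. Jensen's inequality and $\mathbb EN\ge pK$ give $S\ge Kb(p\lambda-C)$. Finally, $b=d-m$ and $m\lambda\le d$, so $S\ge Kd(p\lambda-C)$ after enlarging $C$. ∎

### B.4 Proof of Theorem 2(ii)

Fix a smooth non-increasing function $\varphi:\mathbb R\to[0,1]$ with $\varphi=1$ on $(-\infty,\frac14]$, $\varphi=0$ on $[\frac12,\infty)$, and $|\varphi'|\le5$.

Let $\sigma(x)=\chi(|x|)x/|x|$, where $\chi$ is smooth, concave, non-decreasing, eventually constant, at most $3$, and equal to the identity on $[0,2]$. In every dimension, $\sigma$ is the identity on the ball of radius $2$, $|\sigma|\le3$, and its Jacobian satisfies $\|\sigma'\|\le1$ and is $C$-Lipschitz.

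**Step 1 – A Nested Chain with a Single Front**

Fix positive integers $n,J,b$, a code $\mathcal C\subset\mathbb R^b$ as in (F5), and $\eta=1/16$. A *link* is a pair $a=(j,l)$, with level $0\le j<J$ and block $1\le l\le n$. Order the links lexicographically. A *secret* $v$ assigns a vector $v_a\in\mathcal C$ to each link.

For $x=(x_1,\dots,x_n)\in(\mathbb R^b)^n$, define
$$\xi_{0,l}=x_l,\qquad\xi_{j+1,l}=(\xi_{j,l}-v_{j,l})/\eta,\qquad t_a=|\xi_a-v_a| .$$
Since $t_{j+1,l}\ge16\,t_{j,l}-1$,
$$t_{j,l}>\tfrac18\quad\Longrightarrow\quad t_{j',l}>1\text{ for all }j'>j. \tag{8}$$
Put
$$\beta_a=\varphi(t_a),\qquad E_a=\sum_{a'<a}(t_{a'}-\tfrac18)_+^2,\qquad\Theta_a=\varphi(32E_a),\qquad W_a=3+\langle v_a,\sigma(\xi_a)\rangle,$$
and
$$H_v(x)=\sum_{a=(j,l)}\eta^{2j}\big[\beta_a+(1-\beta_a)\Theta_a\big]W_a .$$
We call $\eta^{2j}\beta_aW_a$ the *well* of $a$, and $\eta^{2j}(1-\beta_a)\Theta_aW_a$ its *push*. The point $x$ *hits* $a$ if $t_a<\frac12$. Its *front* $a^\ast$ is the first link with $t_a>\frac14$, if there is one.

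**Lemma 3.**

*(a) The value and gradient of $H_v$ at $x$ are determined by $x$, the hit links and the front, together with their vectors $v_a$.*

*(b) We have $0\le H_v\le7n$, and $H_v$ is $C$-smooth.*

*(c) If $|x-\nabla H_v(x)|\le\eta^J$, then $x$ hits every link.*

*Proof.* (a) The well of a link that is not hit vanishes at $x$ together with its gradient. So does the push of a link with $t_a\le\frac14$. For $a>a^\ast$ we have $32E_a>\frac12$, so that push vanishes near $x$.

Only the wells of hit links and the push of the front remain. By (8), the lower levels of a hit link's block are also hit. All links before the front are hit as well. The remaining terms thus involve only the stated vectors.

(b) The range follows from $0\le W_a\le6$. The gradient of $H_v$ is locally Lipschitz, so it suffices to bound the Hessian off the null set where some $t_a\in\{\frac18,\frac14,\frac12\}$.

The sum of the wells is separable across blocks. In a block, wells beyond the last hit level vanish near $x$. Wells before that level have $t_a<\frac18$ by (8), so they are affine near $x$. At most one well per block contributes to the Hessian. Its contribution has norm at most $C$, because $\eta^{2j}$ cancels the chain-rule factor.

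Only the push of $a^\ast=(j,l)$ can be non-zero near $x$. All earlier links have level at most $j$ and are hit. By (8), each block contributes at most one non-zero term to $E=E_{a^\ast}$. Each term is a squared distance to a ball in the variable $\xi_{a'}$. Hence
$$|\nabla E|\le2\eta^{-j}\sqrt E,\qquad\|\nabla^2E\|\le2\eta^{-2j}.$$
The derivatives of $\varphi(32E)$ vanish unless $E\le1/64$. So $\Theta_{a^\ast}$ has gradient at most $C\eta^{-j}$ and Hessian at most $C\eta^{-2j}$ in norm. The same holds for the bounded factors $\beta_{a^\ast}$ and $W_{a^\ast}$. The push therefore has Hessian of norm at most $C$.

(c) Suppose that some link has $t_a>\frac18$, and let $a=(j,l)$ be the first. We bound block $l$ of $x-\nabla H_v(x)$ from below.

For every $a'\le a$ we have $\Theta_{a'}=1$ near $x$, so the bracket in $H_v$ equals $1$. Together with $x_l$, these links contribute
$$x_l-\sum_{j'<j}\eta^{j'}v_{j',l}-\eta^j\sigma'(\xi_a)^\top v_a=\eta^j\big(\xi_a-\sigma'(\xi_a)^\top v_a\big). \tag{9}$$
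By (8), later wells contribute nothing to block $l$.

If $t_a>\frac14$, later pushes also vanish. The norm of (9) is $\eta^jt_a$ when $|\xi_a|\le2$, and exceeds $\eta^j$ otherwise.

If $t_a\le\frac14$, then (9) equals $\eta^j(\xi_a-v_a)$. The only further contribution is from the push of the front $a^\ast>a$, if it exists. This contribution has two parts.

- By (8), $a$ is the only link of block $l$ that contributes to $E_{a^\ast}$. Since $\varphi'\le0$ and $(1-\beta_{a^\ast})W_{a^\ast}\ge0$, differentiating $\Theta_{a^\ast}$ adds a non-negative multiple of $\xi_a-v_a$ to (9).
- The other factors depend on $x_l$ only if $a^\ast$ lies in block $l$. Its level then exceeds $j$, and $\beta_{a^\ast}=0$ near $x$ by (8). This part has norm at most $\eta^{j+1}$.

In both cases the norm exceeds $\eta^j(\frac18-\frac1{16})=\eta^{j+1}\ge\eta^J$. So the hypothesis of (c) forces $t_a\le\frac18$ for all $a$. ∎

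**Step 2 – One Region for Each Specialist**

Take a $\delta$-specialist system of size $K$. In the case $K=P(\sqrt{2\delta})$, take the system (4). For $y\in\mathbb R^m$, define
$$\Psi(y)=\min_{\pi\in\Delta_K}\Big\{\sum_k\pi_kc_k+\frac12\Big|y-\sum_k\pi_ku_k\Big|^2\Big\}.$$
This is the Moreau envelope of a convex function. It is convex and $1$-smooth, and $|\nabla\Psi(y)-y|\le1$. Put
$$e_i(y)=\Psi(y)+\langle z_i,y\rangle-A_i(z_i)+\tfrac12|z_i|^2 .$$
Completing the square gives
$$e_i(y)=\min_{\pi\in\Delta_K}\Big\{\sum_k\pi_k\big(A_k(z_i)-A_i(z_i)\big)+\frac12\Big|y+z_i-\sum_k\pi_ku_k\Big|^2\Big\}, \tag{10}$$
and the same $\pi$ attains the minimum for every $i$.

Thus $e_i\ge\delta(1-\pi_i)\ge0$, and $e_i$ vanishes at $y_i=u_i-z_i$. For $i\ne k$ we get $e_i+e_k\ge\delta$. The *regions* $\{e_i<\delta/2\}$ are therefore disjoint. By (10), they lie in $3B^m$.

For the system (4), write $\bar z=\sum_k\pi_kz_k$. Then (10) and Jensen's inequality also give
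$$e_i(y)\ge\tfrac12|\bar z-z_i|^2+\tfrac12|y+z_i+\bar z|^2\ge\tfrac14|y-y_i|^2. \tag{11}$$

**Step 3 – The Model**

Set
$$n=4(T+1),\qquad b=\lfloor(d-m)/n\rfloor,\qquad\kappa^2=\delta/(70n).$$
Draw independent uniform secrets $v^1,\dots,v^K$. For $w\in\mathbb R^{nb}$, let
$$h_k(w)=\kappa^2\big(7n-H_{v^k}(w/\kappa)\big)\in[0,\delta/10].$$
Define
$$f(z;y,w)=\Psi(y)+\langle z,2\sigma(y/2)\rangle+\tfrac12|w|^2+\sum_k\varphi\big(e_k(y)/\delta\big)\,h_k(w).$$
If fewer than $d$ coordinates have been used, add half the squared norm of the remaining ones.

By Lemma 3(b) and (F4), $|\nabla h_k|\le C\sqrt\delta$. On region $k$, (F4) gives $|\nabla e_k|\le\sqrt\delta$. Hence $\varphi(e_k/\delta)$ has gradient at most $C/\sqrt\delta$ and, almost everywhere, Hessian at most $C/\delta$ in norm. The regions are disjoint, so $f$ is $C_1$-smooth for an absolute constant $C_1\ge6$.

The function $f$ is coercive. If $|y|>4$, then $|\nabla_yf|\ge|y|-2>2$. If $\nabla_wf=0$, then $|w|\le C\sqrt\delta$. Its minimizers therefore lie in a ball of some absolute radius $R\ge1$. It follows that
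$$L(z,\theta)=f(z;R\theta)/(C_1R^2)$$
is a smooth model. Solving a task means reaching $|\nabla f|\le\alpha$, where now $\alpha=C_1R\varepsilon$.

The constants $C_1$ and $R$ do not depend on $n,b,J$. Choose
$$J=\lfloor\log_{16}(\kappa/\alpha)\rfloor\ge\tfrac18\log_2(\delta/\tau^2)-C. \tag{12}$$
If $J<1$, the theorem is trivial. Otherwise $\alpha\le\kappa\eta^J<\sqrt\delta/8$, and in particular $T+1\le\varepsilon^{-2}$ and $\delta\ge\varepsilon^2$. Put $Q=K(T+1)$. Proposition 1 and Assumption 1 give
$$b\ge64\log_2(2Q+1),\qquad nb\ge d/4. \tag{13}$$

**Step 4 – A Solution Must Finish Its Own Chain**

Suppose that $|\nabla f(z_i;y,w)|\le\alpha$. Then $|y|\le4$. If $y$ lies in region $k$, then
$$\nabla_yf=\nabla e_i(y)-\mu\nabla e_k(y),\qquad\mu=-\varphi'(e_k(y)/\delta)\,h_k(w)/\delta\in[0,\tfrac12].$$
If $y$ lies in no region, the same formula holds with $k=i$ and $\mu=0$. In either case $e_k(y)\le e_i(y)$.

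With $\mu$ held fixed, $e_i-\mu e_k$ is convex, since it equals $(1-\mu)\Psi$ plus an affine function. It is at least $e_i(y)/2$ at $y$ and at most $0$ at $y_i$. Therefore
$$e_i(y)\le2\alpha\,|y-y_i| .$$

If $\delta\ge C\varepsilon$ with $C\ge48C_1R$, then $|y-y_i|\le6$ gives $e_i(y)\le12\alpha\le\delta/4$. For the system (4), inequality (11) instead gives $e_i(y)\le16\alpha^2\le\delta/4$.

In both cases $y$ lies in region $i$, and $\varphi(e_i(y)/\delta)=1$. With $x=w/\kappa$, we then have $\nabla_wf=\kappa(x-\nabla H_{v^i}(x))$. By Lemma 3(c), $x$ hits every link of secret $i$.

**Step 5 – Compressing the Secrets**

Fix the seed. Run the online procedure on tasks $1,\dots,K$ in turn, and treat each output as one more query. There are at most $Q$ queries, and the secrets have $N=KnJ$ links in total.

A query whose $y$ lies in region $k$ *exposes* the links of secret $k$ that $w/\kappa$ hits, as well as the front. A query in no region exposes nothing. By Lemma 3(a), the oracle's answer depends on the secrets only through the exposed links.

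Call a link *guessed* if it is hit by the first query that exposes it. Let $G$ be the number of guessed links. Each query exposes at most one link without hitting it. By Step 4, all links of a solved task are exposed. Averaging over the secrets and the seed,
$$\mathbb EG\ge N/2-Q\ge N/4. \tag{14}$$

Form a *record* that lists, for each link, the time of its first exposure (or that there is none) and whether it is guessed. There are at most $(2Q+1)^N$ records. We claim that, for a fixed seed, the secrets are determined by the stored string, the record, and the vectors of the links that are not guessed.

To see this, replay the queries in order. Suppose that all previously exposed vectors are known and all previous answers have been reproduced. The next query and its region are then known.

1. Process the links that this query guesses in increasing order of level. For such a link $a$, the lower levels of its block are hit, so their vectors are already known. We can thus compute $\xi_a$. The vector $v_a$ is the unique codeword at distance less than $\frac12$ from $\xi_a$.
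2. In the secret of the query's region, compute $t_a$ for every link exposed so far. This is possible because the lower levels of an exposed link's block are also exposed. No other link is hit or is the front. So we can identify the hit links and the front, and reproduce the answer.

This proves the claim. For a given string and a given record with $g$ guessed links, there are thus at most $|\mathcal C|^{N-g}$ possible choices of the secrets. Summing over strings and records gives
$$\mathbb E\,|\mathcal C|^{G}\le2^S(2Q+1)^N .$$
Average over the seed, and apply Jensen's inequality with (F5), (13) and (14):
$$S\ \ge\ \frac N4\cdot\frac b8-N\log_2(2Q+1)\ \ge\ \frac{Nb}{64}\ \ge\ \frac{KdJ}{256}.$$
Together with (12), this is the stated bound.

For the last assertion of the theorem, take $\delta=C\tau^2$ with $C$ large. Then $\tau\le c$ ensures $\delta\le1$, and $T\ge1/\varepsilon$ ensures $\delta\ge C\varepsilon$. ∎
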